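# Sharp thresholds for proper losses under generic sets of mixing matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss for partial labels can estimate posterior class probabilities without knowing the mixing matrix if it is strictly proper for every matrix that may have produced the data. We determine how many generic matrices one loss can serve. Take $c\ge3$ classes, $d$ label values, and $k\ge3$ mixing matrices drawn from a positive density. A common strictly proper loss exists with probability zero if $d\le(k-1)(c-1)$, with probability one if $d\ge(k-1)c+2$, and with probability strictly between zero and one otherwise. The lower bounds cover all losses that are finite in the interior of the simplex. By comparison, virtual labels need $d\ge kc$, while the posterior is identifiable with positive probability as soon as $d\ge k+c-1$. The first threshold is unchanged when the labels are the nonempty sets of classes and always contain the true class.

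## 1 Introduction

Partial labels often come from several annotators or labelling procedures, and the source of each label may not be recorded. The mixing matrix that relates classes to labels is then an unknown combination of the matrices of the sources, and it may change from one instance to the next.

Cid-Sueiro [1] showed that one loss can be proper for a whole set of mixing matrices. His construction substitutes a linear *virtual label* for the true label in a conventional proper loss. The admissible sets of such linear constructions were studied further in [2]. For a single matrix there are backward and forward corrections [3] [4], a family containing both [5], and a characterization of all proper losses [6]. For sets of matrices, the representation in [1] assumes that all of them induce the same equivalent loss. Properness does not require this. For instance, the likelihood is proper for all mechanisms that coarsen at random [7], a model also used for partial labels [8].

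It is therefore natural to ask how much an arbitrary loss can gain over virtual labels. The theory of elicitation gives necessary conditions in the form of integrability constraints [9], and examples of vector properties that have convex level sets but cannot be elicited [10]. For finitely many reports, there are geometric criteria for truthfulness over a set of information structures [11]. A generic impossibility theorem in a similar spirit to ours is known in mechanism design [12]. To our knowledge, the number of mixing matrices that a loss can tolerate has not been determined.

We determine it for generic matrices. Virtual labels tolerate $\lfloor d/c\rfloor$ of them. No loss tolerates more than
$$\min\Big\{d-c+1,\ 1+\Big\lfloor\frac{d-1}{c-1}\Big\rfloor\Big\},$$
and this number is attained on an open set. Thus the construction in [1] can be improved, but by at most a factor $c/(c-1)$ and one further matrix. The posterior itself can remain identifiable with $d-c+1$ matrices, about $c-1$ times as many for large $d$.

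Sec. 2 states the main theorem. Sec. 3 proves the lower bound, and Sec. 4 gives the matching constructions and the second threshold. Sec. 5 treats labels that contain the true class, and Sec. 6 concludes.

## 2 Formulation

### 2.1 Notation

Throughout, $k,c,d\ge2$. Unit vectors are $\mathbf e_j$, all-ones vectors are $\mathbb 1$, and $\mathbf J=\mathbb 1_k\mathbb 1_c^T$. The probability simplex in $\mathbb R^n$ is $\mathcal P_n$. Inequalities between vectors are componentwise. The matrices of rank at most one have codimension $(k-1)(c-1)$ among all $k\times c$ matrices. So does their tangent space at a rank-one matrix,
$$\mathcal T(\mathbf a\boldsymbol\xi^T)=\{\mathbf a\mathbf v^T+\mathbf b\boldsymbol\xi^T:\ \mathbf v,\mathbf b\text{ arbitrary}\},$$
which we use over both $\mathbb R$ and $\mathbb C$.

We use two standard genericity arguments.

- **(G1)** A rational function on a real affine space that is defined and nonzero at one point is defined and nonzero on an open set of full measure.
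- **(G2)** Consider an algebraic condition on pairs $(\theta,t)$, where $\theta$ ranges over a complex affine space and $t$ over a constructible set of dimension $e$. Suppose that for each $t$ the condition has codimension greater than $e$ in $\theta$. Then the $\theta$ that satisfy it for some $t$ lie in a proper algebraic subset, whose real points have measure zero.

### 2.2 Learning with several mixing matrices

A *family* is a list $\mathbf M_1,\dots,\mathbf M_k$ of left-stochastic $d\times c$ matrices. Entry $(m,j)$ of $\mathbf M_i$ is the probability that source $i$ gives label $m$ to class $j$. An instance with posterior $\boldsymbol\eta\in\mathcal P_c$ and unknown source probabilities $\boldsymbol\lambda\in\mathcal P_k$ has label distribution
$$\Phi(\boldsymbol\lambda,\boldsymbol\eta)=\sum_i\lambda_i\mathbf M_i\boldsymbol\eta .$$
The family is *identifiable* if $\Phi(\boldsymbol\lambda,\boldsymbol\eta)$ determines $\boldsymbol\eta$. "Open" and "almost every" refer to the polytope of families and its Lebesgue measure.

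A loss assigns to each prediction $\hat{\boldsymbol\eta}\in\mathcal P_c$ a vector $\mathbf l(\hat{\boldsymbol\eta})$ with one component per label. We assume only that it is finite when $\hat{\boldsymbol\eta}>0$.

**Definition** A loss is *(strictly) proper* for a family if, for all $i$ and $\boldsymbol\eta$, the expected loss $\boldsymbol\eta^T\mathbf M_i^T\mathbf l(\hat{\boldsymbol\eta})$ is (uniquely) minimized at $\hat{\boldsymbol\eta}=\boldsymbol\eta$. It is *trivial* if every $\mathbf M_i^T\mathbf l(\hat{\boldsymbol\eta})$ is constant on $\{\hat{\boldsymbol\eta}>0\}$.

This is $\mathcal Q$-properness in the sense of [1], where $\mathcal Q$ is the convex hull of the family. In particular, a family with a strictly proper loss is identifiable.

**Theorem 2.1** *Let*
$$d_1=\max\{(k-1)(c-1)+1,\ k+c-1\},\qquad d_2=\max\{(k-1)c+2,\ 2c\}.$$

*(a) If $d<d_1$, almost every family has no strictly proper loss. If $d\le(k-1)(c-1)$, almost every family has only trivial proper losses.*

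*(b) If $d_1\le d<d_2$, there is a nonempty open set of families that have a bounded strictly proper loss, and a nonempty open set of families that have no strictly proper loss.*

*(c) If $d\ge d_2$, almost every family has a bounded strictly proper loss.*

For $k,c\ge3$, each maximum equals its first term. Part (a) follows from Proposition 2.2 and Theorem 3.3. Part (b) follows from Theorems 4.2 and 4.4, since $d_2\le kc$. Part (c) is Theorem 4.3.

**Example** The running example of [1] has $c=3$ and $d=8$. Theorem 2.1 and Proposition 2.2 give the following probabilities for a random family.

| Sources | Virtual labels | Strictly proper loss | Identifiable |
|---|---|---|---|
| $k=2$ | 1 | 1 | 1 |
| $k=3$ | 0 | 1 | 1 |
| $k=4$ | 0 | in $(0,1)$ | positive |
| $k=5,6$ | 0 | 0 | positive |
| $k\ge7$ | 0 | 0 | 0 |

### 2.3 Identifiability and virtual labels

For $\mathbf t\in\mathbb R^d$, let $T(\mathbf t)$ be the $k\times c$ matrix with rows $\mathbf t^T\mathbf M_i$. Define the *label matrices* and the *label space* by
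$$\mathbf X_m=T(\mathbf e_m),\qquad \mathcal L=\operatorname{span}(\mathbf X_1,\dots,\mathbf X_d).$$
A family is the same thing as a list of nonnegative matrices $\mathbf X_m$ with sum $\mathbf J$, and $\Phi_m=\boldsymbol\lambda^T\mathbf X_m\boldsymbol\eta$.

Every $d$-dimensional space containing $\mathbf J$ can be *realized* as the label space of a family with positive entries. Take a basis $\mathbf J,\mathbf Y_1,\dots,\mathbf Y_{d-1}$, put $\mathbf X_m=\mathbf J/d+\varepsilon\mathbf Y_m$ for $m<d$, and let $\mathbf X_d$ complete the sum. Where $T$ is injective, the orthogonal projection onto $\mathcal L^\perp$ is a continuous rational function of the family.

A *virtual label matrix* is a $c\times d$ matrix $\tilde{\mathbf Y}$ with $\tilde{\mathbf Y}\mathbf M_i=\mathbf I$ for all $i$. It turns any conventional strictly proper loss $\tilde{\mathbf l}$ into the strictly proper loss $\tilde{\mathbf Y}^T\tilde{\mathbf l}$ [1] [2].

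**Proposition 2.2** *(i) Almost every family has a virtual label matrix if $d\ge kc$, and almost none has one otherwise. (ii) The identifiable families contain a nonempty open set if $d\ge k+c-1$, and have measure zero otherwise.*

**Proof** (i) A virtual label matrix exists iff $\mathbb 1_k\mathbf e_j^T\in\mathcal L$ for all $j$. The matrices $\mathbf X_1,\dots,\mathbf X_{d-1}$ are free coordinates. If $d\ge kc$, they and $\mathbf J$ almost surely span $\mathbb R^{k\times c}$. If $d<kc$, then they, $\mathbf J$ and $\mathbb 1_k\mathbf e_1^T$ are almost surely independent.

(ii) Every affine function on $\mathcal P_k\times\mathcal P_c$ has the form $\boldsymbol\lambda^T\mathbf X\boldsymbol\eta$. If $d\ge k+c-1$, give $k+c-2$ labels the probabilities $\varepsilon(1+\lambda_i)$, $i<k$, and $\varepsilon(1+\eta_j)$, $j<c$. Split the remaining probability equally among the other labels. Then $\Phi$ is affine and injective. A small change of the family adds a map with a small Lipschitz constant, so $\Phi$ stays injective.

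If $d<k+c-1$, fix an interior point of $\mathcal P_k\times\mathcal P_c$. The Jacobian of $(\Phi_1,\dots,\Phi_{d-1})$ there is a $(d-1)\times(k+c-2)$ matrix, and it is a surjective linear function of $\mathbf X_1,\dots,\mathbf X_{d-1}$. Almost surely all its maximal minors are nonzero. By the implicit function theorem, we can then vary $\eta_1$ and keep $\Phi$ constant by adjusting $d-1$ other coordinates. ∎

## 3 Families with only trivial proper losses

We first apply Savage's argument [13] to all the matrices at once. For $\mathbf x$ in the cone $\mathcal C=(0,\infty)^c$, write $\bar{\mathbf x}=\mathbf x/\mathbb 1^T\mathbf x$.

**Lemma 3.1** *Let $\mathbf l$ be proper, and define $\mathbf h(\mathbf x)=T(\mathbf l(\bar{\mathbf x}))\,\mathbf x\in\mathbb R^k$ on $\mathcal C$. Each $h_i$ is concave and homogeneous of degree one. Wherever $\mathbf h$ is differentiable,*
$$D\mathbf h(\mathbf x)=T(\mathbf l(\bar{\mathbf x}))\in\mathcal L. \tag{1}$$
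*Moreover, $\langle\mathbf B,D\mathbf h\rangle=0$ as a distribution for every $\mathbf B\in\mathcal L^\perp$.*

**Proof** By properness, $h_i(\mathbf x)=\min_{\hat{\boldsymbol\eta}>0}\mathbf x^T\mathbf M_i^T\mathbf l(\hat{\boldsymbol\eta})$. So $h_i$ is concave and homogeneous, with supergradient $\mathbf M_i^T\mathbf l(\bar{\mathbf x})$ at $\mathbf x$. This gives (1). A finite concave function is locally Lipschitz, so its derivative exists almost everywhere and equals its distributional derivative. ∎

Thus the $k$ Bayes risks solve a linear system of differential equations. It is known that if the complexification $\mathcal L_{\mathbb C}$ of a matrix space has no rank-one element, all solutions of $D\mathbf h\in\mathcal L$ are polynomials [14, Thm. 2.6]. A label space always contains $\mathbf J$, so we need a version that allows finitely many rank-one directions. Call a rank-one matrix $\mathbf R\in\mathcal L_{\mathbb C}$ *simple* if $\mathcal L_{\mathbb C}\cap\mathcal T(\mathbf R)=\mathbb C\mathbf R$.

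**Theorem 3.2** *Suppose that, up to scale, the rank-one matrices in $\mathcal L_{\mathbb C}$ are $\mathbf R_s=\mathbf a_s\boldsymbol\xi_s^T$, $s=1,\dots,N$, and that all are simple and have $\boldsymbol\xi_s\ge0$. Then every proper loss satisfies*
$$T(\mathbf l(\hat{\boldsymbol\eta}))=\mathbf C+\sum_s\kappa_s\mathbf R_s\log(\boldsymbol\xi_s^T\hat{\boldsymbol\eta})\qquad(\hat{\boldsymbol\eta}>0) \tag{2}$$
*for a constant matrix $\mathbf C$ and scalars with $\sum_s\kappa_s\mathbf R_s=\mathbf 0$. In particular, if the $\mathbf R_s$ are linearly independent, every proper loss is trivial.*

**Proof** See Appendix A.

**Theorem 3.3** *If $d\le(k-1)(c-1)$, almost every family has only trivial proper losses.*

**Proof** Allow complex entries in the $\mathbf M_i$, keeping the column sums equal to one. For a fixed nonconstant $\mathbf t\in\mathbb C^d$, entry $(i,j)$ of $T(\mathbf t)$ is a nonconstant affine function of column $j$ of $\mathbf M_i$ alone. Hence $T(\mathbf t)$ is a surjective affine function of the family. Each of the conditions
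$$\operatorname{rank}T(\mathbf t)\le1,\qquad T(\mathbf t)\in\mathcal T(\mathbf J)$$
therefore has codimension $(k-1)(c-1)$.

Both conditions depend only on the direction of $\mathbf t$, and the directions form a set of dimension $d-1<(k-1)(c-1)$. By (G2), for almost every family neither condition holds for any nonconstant $\mathbf t$. Then $\mathbf J$ is simple and is the only rank-one direction, so Theorem 3.2 applies. ∎

Strictness is not assumed here. The theorem also excludes, for instance, any partial-label version of the 0–1 loss.

## 4 Proper losses beyond virtual labels

### 4.1 Logarithmic losses

Eq. (2) suggests looking for a linear relation among rank-one matrices. Call
$$\mathbf J=\sum_m\mathbf a_m\boldsymbol\xi_m^T,\qquad \mathbf a_m\boldsymbol\xi_m^T=T(\mathbf t_m), \tag{3}$$
a *positive decomposition* if all $\mathbf a_m>0$ and the $\boldsymbol\xi_m$ are nonzero, nonnegative and span $\mathbb R^c$. Given one, define
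$$\mathbf l(\hat{\boldsymbol\eta})=-\sum_m\mathbf t_m\log(\boldsymbol\xi_m^T\hat{\boldsymbol\eta}). \tag{4}$$
For each $i$, the numbers $q_m(\boldsymbol\eta)=a_{mi}\,\boldsymbol\xi_m^T\boldsymbol\eta$ form a probability vector that determines $\boldsymbol\eta$, and
$$\boldsymbol\eta^T\mathbf M_i^T\big(\mathbf l(\hat{\boldsymbol\eta})-\mathbf l(\boldsymbol\eta)\big)=\mathrm{KL}\big(\mathbf q(\boldsymbol\eta)\,\|\,\mathbf q(\hat{\boldsymbol\eta})\big).$$
So (4) is strictly proper. It is bounded if all $\boldsymbol\xi_m>0$. In the only other case that we use, a vector $\boldsymbol\xi_m$ with zero entries comes with $\mathbf t_m\ge0$. The loss may then equal $+\infty$ on the boundary, as the cross entropy does, and we set $0\cdot\infty=0$.

When $\mathbf t_m=\mathbf e_m$, this is the classical argument for ignorable coarsening [7]. It applies only to families whose label matrices all have rank one, which form a null set. We show that signed vectors $\mathbf t_m$ extend it to an open set.

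**Lemma 4.1** *Let $d_1\le d\le kc$. There is a family with linearly independent label matrices $\mathbf X_m=\mathbf a_m\boldsymbol\xi_m^T$, with $\mathbf a_m>0$ and with the $\boldsymbol\xi_m$ spanning $\mathbb R^c$, such that*
$$\mathcal L+\mathcal T(\mathbf X_m)=\mathbb R^{k\times c}\quad\text{for every }m. \tag{5}$$
*We may require either (A) $\boldsymbol\xi_m>0$ for all $m$, or (B) $\boldsymbol\xi_m=\mathbf e_m$ for $m\le c$ and $\boldsymbol\xi_m>0$ for $m>c$.*

**Proof** See Appendix B.

**Theorem 4.2** *If $d_1\le d\le kc$, every family in some nonempty open set has a bounded strictly proper loss of the form (4).*

**Proof** Start from a family of type (A). By (5), the map $(\mathbf t,\mathbf a,\boldsymbol\xi)\mapsto T(\mathbf t)-\mathbf a\boldsymbol\xi^T$ has a surjective derivative at its zero $(\mathbf e_m,\mathbf a_m,\boldsymbol\xi_m)$. By the implicit function theorem, every nearby family has a nearby zero $(\mathbf t'_m,\mathbf a'_m,\boldsymbol\xi'_m)$, for each $m$.

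The $\mathbf t'_m$ are close to the standard basis, so $\mathbb 1_d=\sum_m\gamma_m\mathbf t'_m$ with every $\gamma_m$ close to one. Applying the map $T$ of the new family gives $\mathbf J=\sum_m\gamma_m\mathbf a'_m\boldsymbol\xi_m'^T$. This is a positive decomposition with all $\boldsymbol\xi'_m>0$. ∎

**Example** For $k=c=3$ and $d=5$, the loss just constructed is essentially unique. The five rank-one matrices in (3) are simple, because (5) persists under perturbation. The matrix $\mathbf J$ is almost surely simple by (G2), since $\mathbf t$ has dimension $3<4$ modulo constants and scale. These six directions are isolated among the rank-one directions of $\mathcal L_{\mathbb C}$. The variety of rank-one $3\times3$ matrices has degree six, so by Bézout's inequality there are no others.

The only relation among the six matrices is (3). By Theorem 3.2, for almost every family near the starting one, every proper loss equals a multiple of (4) plus a trivial loss. The free choice of a concave generator in [1] is lost.

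### 4.2 Spherical losses

With more labels, $\mathcal L$ contains whole planes of rank-one matrices. Each plane reveals a two-dimensional projection of $\boldsymbol\eta$ up to an unknown scale.

**Theorem 4.3** *If $d\ge d_2$, almost every family has a bounded strictly proper loss.*

**Proof** If $d\ge kc$, use virtual labels and the square loss. This covers $k=2$ and $c=2$, so let $k,c\ge3$. Merging labels is a surjective affine map on families, and a loss for the merged labels is also a loss for the original ones. We may therefore take $d=(k-1)c+2$.

When $T$ is injective, $\mathcal L^\perp$ has a basis $\mathbf B_1,\dots,\mathbf B_{c-2}$. For $\mathbf a\in\mathbb R^k$, put
$$\mathcal K(\mathbf a)=\{\boldsymbol\xi:\mathbf a\boldsymbol\xi^T\in\mathcal L\},\qquad \omega_{\mathbf a}(\mathbf x,\mathbf y)=\det[\mathbf B_1^T\mathbf a,\dots,\mathbf B_{c-2}^T\mathbf a,\mathbf x,\mathbf y].$$
The space $\mathcal K(\mathbf a)$ is the orthogonal complement of the vectors $\mathbf B_s^T\mathbf a$. So it is a plane iff $\omega_{\mathbf a}\ne0$. In that case $\omega_{\mathbf a}(\mathbf x,\mathbf y)$ is a nonzero multiple of $\det[\boldsymbol\Xi\mathbf x,\boldsymbol\Xi\mathbf y]$, where the rows of the $2\times c$ matrix $\boldsymbol\Xi$ span the plane.

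Let $N=\binom c2$. We claim that there are $\mathbf a_1,\dots,\mathbf a_N>0$ such that, for almost every family, the $\omega_{\mathbf a_\nu}$ form a basis of the alternating bilinear forms on $\mathbb R^c$.

Consider the $d$-dimensional space
$$\mathcal L_0=\{\mathbf X:\ X_{1,j}+X_{2,j+1}+X_{3,j+2}=0,\ \ 1\le j\le c-2\}.$$
For $\mathbf a=(uv,-u-v,1,0,\dots,0)^T$ with $u\ne v$, the plane $\mathcal K(\mathbf a)$ is spanned by $(u^j)_{j=0}^{c-1}$ and $(v^j)_{j=0}^{c-1}$. The coefficients of $\omega_{\mathbf a}$ are then proportional to $u^jv^l-u^lv^j$, $j<l$. These polynomials are linearly independent, so some $N$ of these forms are a basis.

This property survives any transformation $\mathbf X\mapsto\mathbf A\mathbf X\mathbf A'$ with invertible $\mathbf A,\mathbf A'$. As $\mathcal L_0$ contains a real rank-one matrix, we may assume after such a transformation that it contains $\mathbf J$. Realize it by a family. The determinant of the $N$ forms is a nonzero polynomial in $\mathbf a_1,\dots,\mathbf a_N$, so it is nonzero at some positive vectors, which we fix. For other families, take as $\mathbf B_s$ the projections onto $\mathcal L^\perp$ of a fixed basis of $\mathcal L_0^\perp$. The determinant is then rational in the family, and where it is nonzero the $\mathbf B_s$ are independent. The claim follows from (G1).

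For a family as in the claim, let the rows of $\boldsymbol\Xi_\nu$ span $\mathcal K(\mathbf a_\nu)$. By the definition of $\mathcal K$, there is a $d\times2$ matrix $\mathbf W_\nu$ with $\mathbf W_\nu^T\mathbf M_i=a_{\nu i}\boldsymbol\Xi_\nu$ for all $i$. With $\mathbf 0/0=\mathbf 0$, define the bounded loss
$$\mathbf l(\hat{\boldsymbol\eta})=-\sum_{\nu=1}^N\mathbf W_\nu\frac{\boldsymbol\Xi_\nu\hat{\boldsymbol\eta}}{\|\boldsymbol\Xi_\nu\hat{\boldsymbol\eta}\|}. \tag{6}$$
Its expectation under $\mathbf M_i$ is
$$-\sum_\nu a_{\nu i}\,(\boldsymbol\Xi_\nu\boldsymbol\eta)^T\frac{\boldsymbol\Xi_\nu\hat{\boldsymbol\eta}}{\|\boldsymbol\Xi_\nu\hat{\boldsymbol\eta}\|}.$$
By Cauchy–Schwarz, each term is minimal at $\hat{\boldsymbol\eta}=\boldsymbol\eta$, and is strictly larger when $\omega_{\mathbf a_\nu}(\boldsymbol\eta,\hat{\boldsymbol\eta})\ne0$. Distinct probability vectors are linearly independent, so some form in the basis is nonzero on them. ∎

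### 4.3 Open sets of inadmissible families

**Theorem 4.4** *If $d<d_2$, there is a nonempty open set of families with no strictly proper loss.*

**Proof** Suppose first that $d\le(k-1)c+1$. Let $\mathbf v_1,\dots,\mathbf v_{c-1}$ be an orthonormal basis of $\mathbb 1_c^\perp$. The matrices orthogonal to all $\mathbb 1_k\mathbf v_s^T$ form a space of dimension $(k-1)c+1$ that contains $\mathbf J$. Realize a $d$-dimensional subspace of it that contains $\mathbf J$.

For every nearby family, $\mathcal L^\perp$ contains matrices $\mathbf B_s$ whose rows $\mathbf b_{si}^T$ are all close to $\mathbf v_s^T$. Given a proper loss, Lemma 3.1 yields $\sum_i\mathbf b_{si}^T\nabla h_i=0$. The Hessian of a concave function is a negative semidefinite matrix of measures. So $D^2h_i=-\mathbf S_i\,\mu$ for a common nonnegative measure $\mu$ and positive semidefinite matrices $\mathbf S_i(\mathbf x)$. Differentiating along $\mathbf v_s$ and summing over $s$ gives
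$$\sum_i\sum_s\mathbf b_{si}^T\mathbf S_i(\mathbf x)\mathbf v_s=0\qquad\mu\text{-a.e.} \tag{7}$$

By homogeneity, $\mathbf S_i(\mathbf x)\mathbf x=\mathbf 0$ $\mu$-a.e. We may thus replace $\mathbf b_{si}$ in (7) by $\mathbf b_{si}-(\mathbb 1^T\mathbf b_{si})\bar{\mathbf x}\in\mathbb 1_c^\perp$. In a small enough neighbourhood of families, this vector is within $1/(2c)$ of $\mathbf v_s$ for every $\mathbf x\in\mathcal C$. The inner sum in (7) is then at least half the trace of $\mathbf S_i$ restricted to $\mathbb 1_c^\perp$. All these traces must vanish. Together with $\mathbf S_i\mathbf x=\mathbf 0$, this gives $\mathbf S_i=\mathbf 0$. Hence $\mathbf h$ is linear, and the loss is trivial by (1).

In the remaining case, $k=2$ and $d\le2c-1$. Let $\mathbf B$ have rows $\boldsymbol\eta^T$ and $-\boldsymbol\eta'^T$, for distinct positive probability vectors $\boldsymbol\eta,\boldsymbol\eta'$. Realize a $d$-dimensional subspace of $\mathbf B^\perp$ that contains $\mathbf J$. For every nearby family, $\mathcal L^\perp$ contains a matrix with rows $\mathbf x^T$ and $-\mathbf x'^T$, where $\mathbf x\ne\mathbf x'$ are positive. This means that $\mathbf M_1\mathbf x=\mathbf M_2\mathbf x'$. In particular $\mathbf x$ and $\mathbf x'$ have equal sums, so the family is not identifiable. ∎

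## 5 Labels that contain the true class

In the usual partial label model [15], the labels are the $d=2^c-1$ nonempty subsets $z$ of $[c]=\{1,\dots,c\}$, and the true class always belongs to $z$. Equivalently, $\mathbf X_z$ vanishes outside the columns in $z$. We call these *candidate families*. They form a null set, so Theorem 2.1 says nothing about them. In this section, "open" and "almost every" refer to the polytope of candidate families unless another space is named.

**Theorem 5.1** *Let $c\ge3$ and $k^*=1+\lfloor(2^c-2)/(c-1)\rfloor$.*

*(a) If $k>k^*$, almost every candidate family has only trivial proper losses.*

*(b) If $k\le k^*$, every candidate family in some nonempty open set has a strictly proper loss.*

*(c) If $k\le2^{c-1}-1$, every candidate family in some nonempty open set is identifiable.*

With ten classes, for example, proper losses stop at 114 sources, while identifiability persists up to at least 511.

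**Proof** (a) We have $(k-1)(c-1)>2^c-2$. Since $(2^s-2)/(s-1)$ increases with $s$, it follows that
$$(k-1)(s-1)>2^s-2\quad(2\le s\le c),\qquad (k-1)s>2^s-1\quad(1\le s\le c). \tag{8}$$
Write $\mathbf X_{\{j\}}=\mathbf a_j\mathbf e_j^T$. Discard the null set on which some $\mathbf a_j$ is a multiple of $\mathbb 1_k$. Then $\mathbf J,\mathbf X_{\{1\}},\dots,\mathbf X_{\{c\}}$ are independent. By Theorem 3.2, it suffices to show that almost surely they are the only rank-one directions and are simple.

For $\mathbf t\in\mathbb C^d$, let $S$ be the set of classes $j$ such that $\mathbf t$ is not constant on $\{z:j\in z\}$, and let $s=|S|$. The columns of $T(\mathbf t)$ in $S$ are a surjective affine function of the corresponding columns of the $\mathbf M_i$. The other columns equal $t_{[c]}\mathbb 1_k$. Also, $t_z=t_{[c]}$ whenever $z\not\subseteq S$.

*Rank-one directions.* The condition $\operatorname{rank}T(\mathbf t)\le1$ gives the following counts.

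| Case | Dimension of directions $\mathbf t$, at most | Codimension |
|---|---|---|
| $s=c$ | $2^c-2$ | $(k-1)(c-1)$ |
| $1\le s<c$, $t_{[c]}\ne0$ | $2^s-1$ | $(k-1)s$ |
| $2\le s<c$, $t_{[c]}=0$ | $2^s-2$ | $(k-1)(s-1)$ |

By (8) and (G2), none of these cases occurs for almost every family. In the remaining cases $\mathbf t$ is a multiple of $\mathbb 1_d$ or of some $\mathbf e_{\{j\}}$.

*Simplicity of $\mathbf J$.* Suppose that $T(\mathbf t)\in\mathcal T(\mathbf J)$ with $\mathbf t$ nonconstant. If $s=c$, the counts in the first row of the table apply. If $s<c$, one column is a multiple of $\mathbb 1_k$, and hence all columns are. The counts in the second row then apply, whatever the value of $t_{[c]}$.

*Simplicity of $\mathbf X_{\{j\}}$.* Suppose that $T(\mathbf t)\in\mathcal T(\mathbf X_{\{j\}})$ with $\mathbf t\notin\mathbb C\mathbf e_{\{j\}}$. Then every column other than the $j$-th is a multiple of $\mathbf a_j$. Let $s'=|S\cup\{j\}|$. Since $\mathbf a_j$ depends only on the $j$-th columns of the $\mathbf M_i$, this condition has codimension at least $(k-1)(s'-1)$.

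If $s'<c$, some column $t_{[c]}\mathbb 1_k$ is a multiple of $\mathbf a_j$, which forces $t_{[c]}=0$. So in every case $\mathbf t$ is supported on subsets of $S\cup\{j\}$. Therefore $s'\ge2$, and the directions $\mathbf t$ have dimension at most $2^{s'}-2$. Again (8) and (G2) apply.

(b) Dropping sources is an open map, so take $k=k^*$. Then $k\ge c+1$, because $c(c-1)\le2^c-2$. Also $d_1\le d\le kc$.

Let $\mathcal S$ be the affine space of real lists $(\mathbf X_z)$ with sum $\mathbf J$ in which each $\mathbf X_{\{j\}}$ vanishes outside column $j$. Take a family of type (B) from Lemma 4.1, with its first $c$ labels as the singletons. Repeat the proof of Theorem 4.2 within $\mathcal S$, keeping $\mathbf t'_{\{j\}}=\mathbf e_{\{j\}}$. This gives a nonempty open set $\mathcal O\subset\mathcal S$ on which each $\mathbf X_{\{j\}}$ is positive in column $j$ and a positive decomposition exists. We will change the basis of $\mathcal L$ to obtain the required zeros.

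For $2\le|z|<c$, let $T_z(\mathbf t)$ consist of the columns of $T(\mathbf t)$ outside $z$. We claim that $T_z$ is surjective for almost every candidate family. By (G1), it suffices to match the pairs $(i,j)$, $j\notin z$, with distinct labels containing $j$, and to let source $i$ give the matched label to class $j$ with probability one.

By Hall's theorem, the matching exists if $f(s)=2^c-2^{c-s}-ks\ge0$ for $0\le s\le c-2$. The function $f$ is concave and $f(0)=0$. Finally, $f(c-2)\ge0$ because
$$k(c-2)=(k-1)(c-1)-(k-c+1)\le2^c-4 .$$
This proves the claim.

Let $\mathbf r_z$ be the orthogonal projection of $\mathbf e_z$ onto $\ker T_z$. It is a rational function on $\mathcal S$ wherever $T_z$ is surjective, and it equals $\mathbf e_z$ at a candidate family. By the claim and (G1), there is a member of $\mathcal O$ for which $\mathbb 1_d$, the $\mathbf e_{\{j\}}$ and the $\mathbf r_z$ form a basis of $\mathbb R^d$. Fix this member and its vectors $\mathbf r_z$, and define another basis by
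$$\mathbf u_{\{j\}}=\varepsilon\mathbf e_{\{j\}},\qquad \mathbf u_z=\varepsilon\sum_{j\in z}\mathbf e_{\{j\}}+\varepsilon^2\mathbf r_z\quad(2\le|z|<c),\qquad \mathbf u_{[c]}=\mathbb 1_d-\sum_{z\ne[c]}\mathbf u_z .$$
For small $\varepsilon>0$, each $T(\mathbf u_z)$ is positive in the columns in $z$ and zero elsewhere.

With the $\mathbf u_z$ held fixed, $(\mathbf X_z)\mapsto(T(\mathbf u_z))$ is an affine bijection of $\mathcal S$. It preserves label spaces and only rescales the singleton matrices. The image of $\mathcal O$ is thus open in $\mathcal S$ and contains an interior candidate family. Every candidate family in it has a positive decomposition, in which the vectors $\mathbf t_{\{j\}}$ can be taken to be positive multiples of $\mathbf e_{\{j\}}$. So (4) is strictly proper for it.

(c) For $2\le|z|<c$, choose $\mathbf g_z>0$ so that any $k-1$ of these vectors form a basis of $\mathbb R^k$ together with $\mathbb 1_k$. Put $\mathbf X_z=\varepsilon\mathbf g_z\sum_{j\in z}\mathbf e_j^T$ and $\mathbf X_{\{j\}}=\varepsilon\mathbb 1_k\mathbf e_j^T$, and let $\mathbf X_{[c]}$ complete the sum.

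The probabilities of the singletons give $\boldsymbol\eta$. Some class has $\eta_j\ge1/c$. The $2^{c-1}-2\ge k-1$ labels $z\ni j$ with $2\le|z|<c$ then give the values $\mathbf g_z^T\boldsymbol\lambda$, after division by numbers no smaller than $\varepsilon/c$. These values determine $\boldsymbol\lambda$. So $\Phi$ has a Lipschitz inverse on its image, and it stays injective under small changes of the family. ∎

## 6 Conclusions

For generic sets of mixing matrices, we have found the exact numbers of labels at which a common strictly proper loss becomes possible and at which it becomes almost certain. With at least three classes and three sources, both lie below the number that virtual labels require. The gain comes from letting the equivalent loss depend on the source.

When $k+c-1\le d\le(k-1)(c-1)$, there is an open set of identifiable families in which almost every family has only trivial proper losses. Learning then requires more than a loss on one label and the predicted posterior, for instance joint estimation of the source probabilities. The bounds do not apply to special families in the excluded null sets, and we have not estimated the size of the open sets between the two thresholds.

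## Appendix A: Proof of Theorem 3.2

The argument is a direct treatment of a special case of the Ehrenpreis–Palamodov theory of systems with constant coefficients. All derivatives are distributional.

Let $\mathbf B_1,\dots,\mathbf B_r$ be a basis of $\mathcal L^\perp$, and let $B(\boldsymbol\xi)$ be the $r\times k$ matrix with rows $(\mathbf B_\nu\boldsymbol\xi)^T$. Lemma 3.1 says that $B(\partial)\mathbf h=\mathbf 0$. Also, $B(\boldsymbol\xi)\mathbf a=\mathbf 0$ iff $\mathbf a\boldsymbol\xi^T\in\mathcal L_{\mathbb C}$. By simplicity, $\ker B(\boldsymbol\xi_s)=\mathbb C\mathbf a_s$, so no two $\boldsymbol\xi_s$ are proportional. Off the lines $\mathbb C\boldsymbol\xi_s$, the matrix $B(\boldsymbol\xi)$ is injective. In particular $r\ge k$.

Let $\mathcal I$ be the ideal generated by the $k\times k$ minors of $B(\boldsymbol\xi)$. Multiplying each square subsystem by its adjugate shows that $f(\partial)\mathbf h=\mathbf 0$ for all $f\in\mathcal I$.

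The projective zeros of $\mathcal I$ are the points $[\boldsymbol\xi_s]$. We check that they are reduced. Constant row and column operations preserve $\mathcal I$. Use them to bring $B(\boldsymbol\xi_s)$ to the form $\left(\begin{smallmatrix}\mathbf I_{k-1}&0\\0&0\end{smallmatrix}\right)$, with the last column corresponding to $\mathbf a_s$. For $\nu\ge k$, the minor on rows $1,\dots,k-1,\nu$ has derivative $(B(\mathbf v)\mathbf a_s)_\nu$ at $\boldsymbol\xi_s$ in direction $\mathbf v$. If all these derivatives vanish, then $B(\mathbf v)\mathbf a_s+B(\boldsymbol\xi_s)\mathbf b=\mathbf 0$ for some $\mathbf b$. That is, $\mathbf a_s\mathbf v^T+\mathbf b\boldsymbol\xi_s^T\in\mathcal L_{\mathbb C}$, and simplicity gives $\mathbf v\in\mathbb C\boldsymbol\xi_s$. So the Zariski tangent space at $[\boldsymbol\xi_s]$ is zero, as required.

The saturation of $\mathcal I$ is therefore the ideal of these $N$ points. A homogeneous ideal agrees with its saturation in all large degrees [16, Lecture 5]. Hence there is $q\ge\max\{N,2\}$ such that $\mathcal I$ contains every form of degree at least $q$ that vanishes at all the $\boldsymbol\xi_s$.

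Choose forms $P_s$ of degree $q$ with $P_s(\boldsymbol\xi_u)=\delta_{su}$, and put $\mathbf g_s=P_s(\partial)\mathbf h$. For every form $P$ of degree $q$, we have $P-\sum_sP(\boldsymbol\xi_s)P_s\in\mathcal I$, so
$$P(\partial)\mathbf h=\sum_sP(\boldsymbol\xi_s)\,\mathbf g_s. \tag{9}$$
If $\mathbf v^T\boldsymbol\xi_s=0$, the form $(\mathbf v^T\boldsymbol\xi)P_s(\boldsymbol\xi)$ lies in $\mathcal I$, so $\partial_{\mathbf v}\mathbf g_s=\mathbf 0$. Thus $D\mathbf g_s=\mathbf g'_s\boldsymbol\xi_s^T$ for some distribution $\mathbf g'_s$.

Since $\mathbf g_s$ is homogeneous of degree $1-q$, Euler's identity gives $(\boldsymbol\xi_s^T\mathbf x)\mathbf g'_s=(1-q)\mathbf g_s$. It follows that $(\boldsymbol\xi_s^T\mathbf x)^{q-1}\mathbf g_s$ has zero derivative. As $\boldsymbol\xi_s^T\mathbf x>0$ on $\mathcal C$, we obtain $\mathbf g_s=\mathbf b_s(\boldsymbol\xi_s^T\mathbf x)^{1-q}$ for a constant vector $\mathbf b_s$. Moreover $B(\partial)\mathbf g_s=\mathbf 0$, so $B(\boldsymbol\xi_s)\mathbf b_s=\mathbf 0$ and $\mathbf b_s\in\mathbb C\mathbf a_s$.

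The $q$-th derivative of $\varphi(\tau)=\tau\log\tau-\tau$ is a nonzero multiple of $\tau^{1-q}$. By (9), there are scalars $\kappa_s$ such that all derivatives of order $q$ of
$$\mathbf p(\mathbf x)=\mathbf h(\mathbf x)-\sum_s\kappa_s\mathbf a_s\varphi(\boldsymbol\xi_s^T\mathbf x)$$
vanish. So $\mathbf p$ is a polynomial, $\mathbf h$ is smooth, and
$$D\mathbf h(\mathbf x)=D\mathbf p(\mathbf x)+\sum_s\kappa_s\mathbf R_s\log(\boldsymbol\xi_s^T\mathbf x).$$
Homogeneity gives $D\mathbf h(\tau\mathbf x)=D\mathbf h(\mathbf x)$ for $\tau>0$, that is,
$$D\mathbf p(\tau\mathbf x)-D\mathbf p(\mathbf x)=-(\log\tau)\sum_s\kappa_s\mathbf R_s .$$
Letting $\tau\to0$ shows that $\sum_s\kappa_s\mathbf R_s=\mathbf 0$ and that $D\mathbf p$ is constant. Since $\mathbf h$ is smooth, (1) holds at every point, and (2) follows. ∎

## Appendix B: Proof of Lemma 4.1

Put $p=k-1$ and $n=c-1$. A *configuration* consists of real weights $w_1,\dots,w_d$ with sum one and points $\mathbf u_m\in\mathbb R^p$, $\mathbf v_m\in\mathbb R^n$ that are uncorrelated:
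$$\sum_mw_m\mathbf u_m\mathbf v_m^T=\bar{\mathbf u}\bar{\mathbf v}^T,\qquad\text{where }\ \bar{\mathbf u}=\sum_mw_m\mathbf u_m,\quad\bar{\mathbf v}=\sum_mw_m\mathbf v_m. \tag{10}$$
We want one with the following properties:

- (I) The matrices $\mathbf Y_m=\binom1{\mathbf u_m}\binom1{\mathbf v_m}^T$ are linearly independent.
- (II$_m$) The matrices $(\mathbf u_l-\mathbf u_m)(\mathbf v_l-\mathbf v_m)^T$, $l=1,\dots,d$, span $\mathbb R^{p\times n}$. This is required for every $m$.

Let $\mathbf U$ and $\mathbf V$ have rows $\mathbf u_m^T$ and $\mathbf v_m^T$, and let $\mathbf G=\mathbf V^T(\operatorname{diag}\mathbf w-\mathbf w\mathbf w^T)$. Then (10) says that $\mathbf G\mathbf U=\mathbf 0$. The configurations with $\operatorname{rank}\mathbf G=n$ are parametrized rationally by $(\mathbf w,\mathbf V,\mathbf U')$, through
$$\mathbf U=\big(\mathbf I-\mathbf G^T(\mathbf G\mathbf G^T)^{-1}\mathbf G\big)\mathbf U'.$$
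Each of (I) and (II$_m$) is the nonvanishing of a Gram determinant. By (G1) and relabelling, they all hold on a dense set of parameters once we have one configuration with $\operatorname{rank}\mathbf G=n$ that satisfies (I) and a single (II$_m$). The rank condition holds if the weights are nonnegative and the $\mathbf v_m$ of positive weight affinely span $\mathbb R^n$, because $\mathbf G\mathbf V$ is their covariance matrix.

*The case $d=d_1$ with $p,n\ge2$.* Here $d=pn+1$. Choose positive $p\times n$ matrices $\sigma$, with unit row sums, and $\tau$, with unit column sums, such that $\sum_{ij}\sigma_{ij}\tau_{ij}<1$. For example, take them close to the 0–1 matrices with the disjoint supports $\{(1,1)\}\cup\{(i,2):i\ge2\}$ and $\{(2,1)\}\cup\{(1,j):j\ge2\}$. For each $(i,j)$, take the point
$$w=\sigma_{ij}\tau_{ij},\qquad\mathbf u=\mathbf e_i/\tau_{ij},\qquad\mathbf v=\mathbf e_j/\sigma_{ij}.$$
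Give the remaining weight to the point $(\mathbf 0,\mathbf 0)$. Both sides of (10) equal $\mathbb 1_p\mathbb 1_n^T$. The $pn$ nonzero products $\mathbf u\mathbf v^T$ form a basis of $\mathbb R^{p\times n}$. This gives (I), and (II) at the point $(\mathbf 0,\mathbf 0)$.

*The case $d=d_1$ with $\min\{p,n\}=1$.* Here $d=p+n+1$, and we use equal weights. If $n=1$, choose distinct numbers $v_m$, and let the columns of $\mathbf U$ be a basis of the orthogonal complement of $\mathbb 1_d$ and $\mathbf V$. Then $[\mathbb 1_d,\mathbf U,\mathbf V]$ is nonsingular, which gives (I). The $\mathbf u_m$ affinely span $\mathbb R^p$ and the $v_m$ are distinct, which gives (II). If $p=1$, exchange the roles of $\mathbf u$ and $\mathbf v$.

*The case $d_1<d\le kc$.* Add points of weight zero one at a time, each with its matrix $\mathbf Y$ outside the span of the earlier ones. This is possible because matrices of this form span $\mathbb R^{k\times c}$. It preserves (10), the rank of $\mathbf G$, (I), and any (II$_m$) already satisfied.

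By density, we can now choose a configuration that satisfies (I) and every (II$_m$), has $\mathbf w>0$, and has $\mathbf v_{c+1},\dots,\mathbf v_d$ in the interior of a simplex with vertices $\mathbf v_1,\dots,\mathbf v_c$. For (B), let $\boldsymbol\beta(\mathbf v)\in\mathbb R^c$ be the barycentric coordinates in this simplex. For (A), use a larger simplex with all the $\mathbf v_m$ in its interior. Let $\boldsymbol\alpha(\mathbf u)\in\mathbb R^k$ be the barycentric coordinates in a simplex with all the $\mathbf u_m$ in its interior. Then $\boldsymbol\alpha(\bar{\mathbf u})>0$ and $\boldsymbol\beta(\bar{\mathbf v})>0$. With componentwise division, define
$$\mathbf a_m=w_m\,\frac{\boldsymbol\alpha(\mathbf u_m)}{\boldsymbol\alpha(\bar{\mathbf u})},\qquad\boldsymbol\xi_m=\frac{\boldsymbol\beta(\mathbf v_m)}{\boldsymbol\beta(\bar{\mathbf v})},\qquad\mathbf X_m=\mathbf a_m\boldsymbol\xi_m^T.$$
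As $\boldsymbol\alpha$ and $\boldsymbol\beta$ are affine, (10) gives $\sum_m\mathbf X_m=\mathbf J$. The $\boldsymbol\xi_m$ span $\mathbb R^c$ and have the required signs. In case (B), rescale the pairs $(\mathbf a_m,\boldsymbol\xi_m)$, $m\le c$, so that $\boldsymbol\xi_m=\mathbf e_m$.

We have $\mathbf X_m=w_m\mathbf A\mathbf Y_m\mathbf A'$ for fixed invertible $\mathbf A,\mathbf A'$. So the $\mathbf X_m$ are independent, and (5) can be checked on the $\mathbf Y_m$. The map
$$\mathbf Y\mapsto[-\mathbf u_m,\ \mathbf I_p]\;\mathbf Y\;[-\mathbf v_m,\ \mathbf I_n]^T$$
is onto $\mathbb R^{p\times n}$, has kernel $\mathcal T(\mathbf Y_m)$, and sends $\mathbf Y_l$ to $(\mathbf u_l-\mathbf u_m)(\mathbf v_l-\mathbf v_m)^T$. Hence (5) is equivalent to (II$_m$). ∎
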